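\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\sm}{\mathrm{SM}}
\newcommand{\true}{\text{\normalfont\scshape true}}
\newcommand{\false}{\text{\normalfont\scshape false}}
\newcommand{\none}{\text{\normalfont\scshape none}}
\newcommand{\sneg}{{\sim}}
\newcommand{\rar}{\rightarrow}
\newcommand{\lrar}{\leftrightarrow}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Fix}{\mathit{Fix}}
\newcommand{\Ax}{\mathit{Ax}}
\newcommand{\BC}{\mathit{BC}}
\newcommand{\TC}{\mathit{TC}}
\newcommand{\UE}{\mathit{UE}}

\begin{document}

\title{Strong Negation and Intensional Functions\\ Beyond Plain Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Strong Negation and Intensional Functions Beyond Plain Formulas}
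\institute{}
\maketitle

\begin{abstract}
Bartholomew and Lee showed that a predicate and its strong negation can be
merged into one Boolean intensional function, provided that the
interpretation is complete and the formula is plain, so that intensional
functions are not nested. We remove both conditions in their unsorted
first-order semantics. Every sentence has a translation into the signature
they use, with no auxiliary symbols. The function remains total, and takes a
third value exactly where the interpretation is incomplete. On universes with
at least $88$ elements the translation is modular and linear; smaller
universes are handled by enumeration. In the opposite direction we give a
modular linear translation, valid on all universes, that replaces all
intensional functions of an arbitrary sentence by their graphs and the strong
negations of their graphs. Already for a unary Boolean function, neither the
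graph alone nor a unary predicate with its strong negation suffices, even if
non-modular translations are allowed.
\end{abstract}

\section{Introduction}

Strong negation and intensional functions often meet in a single atom. In the
Blocks World, the location of a block $x$ at time $t$ is not clear:
\begin{equation}\label{eq:clear}
  \sneg\mathit{Clear}(\mathit{Loc}(x,t),t).
\end{equation}
Here $\sneg$ is strong negation, and $\mathit{Loc}$ is an intensional function
in the sense of \cite{bl12}.

Bartholomew and Lee \cite{bl13} proposed to regard a predicate $p$ and its
strong negation as one Boolean intensional function $b$, by reading $p(\bt)$
as $b(\bt)=\true$ and $\sneg p(\bt)$ as $b(\bt)=\false$. Their main theorem
\cite[Theorem~3]{bl13} says that this substitution preserves stable models
under two conditions. The interpretation must be \emph{complete}: each tuple
satisfies $p$ or $\sneg p$. The formula must be \emph{plain}: intensional
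functions occur only as the outermost symbol of the left-hand side of an
equality. The second condition excludes~\eqref{eq:clear}, and they show that
the substitution can fail without it. Their translations from functions back
to strong negation require plainness too.

This leaves open whether the two conditions are limits of the functional view
itself, or only of these particular translations. We prove the following.

\begin{itemize}
\item The pair $p,\sneg p$ can be merged into one total function in
  \emph{every} sentence and under \emph{every} coherent interpretation whose
  universe has room for the truth values (Theorem~\ref{thm:main}). The
  signature and the correspondence between interpretations are those of
  \cite{bl13}, except that $b$ takes a third value on undecided tuples. For
  universes with at least $88$ elements, in particular for infinite ones, the
  translation works atom by atom and has linear size. Smaller universes are
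  treated by a non-modular enumeration.

\item On complete interpretations with at least three elements, the original
  substitution is correct for every program in which the arguments of $p$ and
  $\sneg p$ in rule heads contain no intensional functions
  (Proposition~\ref{prop:heads}). But no added axiom about $b$, $\true$ and
  $\false$ makes it correct for all sentences (Proposition~\ref{prop:noaxiom}).

\item All intensional functions of an arbitrary sentence can be eliminated
  together in favor of their graphs and the strong negations of their graphs
  (Theorem~\ref{thm:elim}). This translation is modular and linear on all
  universes, and it uses the same predicates as the translation of plain
  formulas in \cite[Theorem~6]{bl13}.

\item Strong negation is needed for that elimination. There is a sentence
  about a unary Boolean function that cannot be expressed by means of the
  graph of the function and any number of unary predicates. Nor is it
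  equivalent to any plain sentence of its signature (Theorem~\ref{thm:lower}).
\end{itemize}

The closest earlier results are these. Completeness can be dropped by passing
to the partial functions of Cabalar \cite{cab11}; this is shown in
\cite[Theorem~8]{bl13} for the case in which the other intensional constants
are predicates. Partial functions can in turn be simulated by an extra value
\cite{bl13b}, so the use of a third value is not new. By
\cite[Theorem~5]{bl19}, any intensional predicate can be replaced by a
function that is false by default. Applied to $p$ and to $\sneg p$ separately,
this needs neither condition, but it produces two functions and treats
$\sneg p$ as an auxiliary predicate. The same article eliminates functions
from plain formulas, and shows that no modular signature-preserving
translation makes all formulas plain. Recently Cabalar et al.\ \cite{cfghp26}
gave a framework that includes both semantics of functions, and a linear
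translation that removes nested functions. That translation concerns
\emph{rigid} functions, the kind studied in \cite{cab11}, and its unnesting
step is not valid for the functions of \cite{bl12}.

Section~\ref{sec:prelim} recalls the semantics and gives a criterion for the
correctness of a translation. Section~\ref{sec:main} goes from strong negation
to functions, and Section~\ref{sec:elim} goes back. Section~\ref{sec:lower}
contains the inexpressibility result.

\section{Preliminaries}\label{sec:prelim}

\subsection{Review: Stable Models with Intensional Functions}

We work in unsorted first-order logic with equality and with
$\bot,\land,\lor,\rar,\forall,\exists$. We write $\neg F$ for $F\rar\bot$,
$s\ne t$ for $\neg(s=t)$, and $\{F\}$ for $F\lor\neg F$. Free variables are
evaluated under an assignment, which we suppress. Results are stated for
sentences; free variables can be treated as non-intensional object constants.

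The operator $\sm$ of \cite{bl12} is most convenient for us in its
here-and-there form \cite{bl13b,fpv13}. Let $I$ be an interpretation with
universe $U$, and let $\bc$ be a finite list of predicate and function
constants, called \emph{intensional}. A \emph{$\bc$-variant} of $I$ is an
interpretation $H$ with universe $U$ that agrees with $I$ outside $\bc$ and
has $r^H\subseteq r^I$ for each predicate $r$ in $\bc$. Functions in $\bc$ may
be reinterpreted freely. The relation $H\models_I F$ is defined recursively:
\begin{itemize}
\item for atomic $F$, it holds if $H\models F$ and $I\models F$;
\item the clauses for $\land,\lor,\forall,\exists$ are the classical ones;
\item $H\models_I F\rar G$ if $I\models F\rar G$, and $H\not\models_I F$ or
  $H\models_I G$.
\end{itemize}
This is the meaning of the formula $F^*(\widehat{\bc})$ of \cite{bl12,bl13}
when $\widehat{\bc}$ has the value $\bc^H$. Thus $I\models\sm[F;\bc]$ iff
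$I\models F$ and there is no $\bc$-variant $H\ne I$ with $H\models_I F$.

We use three standard facts without comment. First, $H\models_I F$ implies
$I\models F$. Second, the converse holds if $H$ agrees with $I$ on the
constants of $F$. Both follow by induction on $F$. Third, as a consequence of
the first, $H\models_I\neg F$ iff $I\models\neg F$.

For a function constant $f$, let $\Fix_f$ be $\forall\bx\exists y\,(f(\bx)=y)$.
This is the axiom for denoting functions of \cite{cfghp26}. For a predicate
constant $r$, let $\Fix_r$ be $\forall\bx\{r(\bx)\}$. These sentences are
classically valid, and for either kind of constant $c$,
\begin{equation}\label{eq:fix}
  H\models_I\Fix_c\quad\text{iff}\quad c^H=c^I .
\end{equation}

\subsection{Review: Strong Negation as a Boolean Function}

Following \cite{fll11}, $\sneg p$ is a predicate constant of the same arity $n$
as $p$. An interpretation is \emph{coherent} if the extents of each such pair
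are disjoint. It is \emph{complete on $p$} if the extents of $p$ and $\sneg p$
cover $U^n$.

Let $b$ be a new function constant of arity $n$, and let $\true$ and $\false$
be new non-intensional object constants. We also write $\true$ and $\false$ for
their values. In this subsection and in Section~\ref{sec:main}, the sentence $F$
does not contain the new constants, and $\bc$ contains neither them nor
$p,\sneg p$. The \emph{direct substitution} $F_b$ replaces each $p(\bt)$ in $F$
by $b(\bt)=\true$ and each $\sneg p(\bt)$ by $b(\bt)=\false$. The two
signatures are linked by
\begin{equation}\label{eq:pb}
  \forall\bx\big((p(\bx)\lrar b(\bx)=\true)\land
                 (\sneg p(\bx)\lrar b(\bx)=\false)\big).
\end{equation}
Let $\BC_b$ be
$\true\ne\false\land\neg\neg\forall\bx\,(b(\bx)=\true\lor b(\bx)=\false)$.

A formula is \emph{$\bc$-plain} if each of its atomic formulas that contains a
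function from $\bc$ has the form $f(\bt)=u$, where $\bt$ and $u$ contain no
function from $\bc$. Theorem~3 of \cite{bl13} states that, for $\bc$-plain $F$,
formulas \eqref{eq:pb} and $\BC_b$ entail
\[
  \sm[F;\,p,\sneg p,\bc]\lrar\sm[F_b;\,b,\bc].
\]
Its premises force the interpretation to be complete on $p$.

\subsection{A Criterion for Correctness}

We call a translation \emph{modular} if it fixes $\bot$, replaces every other
atomic formula by a formula with the same free variables, and commutes with
connectives and quantifiers. We allow a fixed sentence to be conjoined to the
result.

\begin{lemma}\label{lem:transfer}
Let $\theta$ be a modular translation defined on formulas of a signature
$\sigma$, let $\bc,\bd$ be lists of constants, and let $A$ be a sentence. Let
$I$ be a model of $A$ that interprets all the constants involved, and let
$\mathcal K$ be the set of its $\bd$-variants $K$ with $K\models_I A$. Suppose
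that $\pi$ maps $\mathcal K$ onto the set of $\bc$-variants of $I$, and that for
all $K\in\mathcal K$:
\begin{enumerate}
\item[(i)] $\pi(K)=I$ iff $K=I$;
\item[(ii)] $K\models_I\theta(B)$ iff $\pi(K)\models_I B$, for each atomic
  formula $B$ of $\sigma$ and each assignment.
\end{enumerate}
Then, for every sentence $F$ of $\sigma$, $I\models\sm[F;\bc]$ iff
$I\models\sm[\theta(F)\land A;\bd]$.
\end{lemma}

\begin{proof}
We extend (ii) to all formulas by induction, for all $K\in\mathcal K$ at once.
Since $I\in\mathcal K$, the induction hypothesis for a formula $G$ includes the
statement that $I\models\theta(G)$ iff $I\models G$. This takes care of the
classical condition in the clause for implication, and the other clauses are
immediate. So $I\models F$ iff $I\models\theta(F)\land A$. By (i) and
surjectivity, some $\bc$-variant $H\ne I$ has $H\models_I F$ iff some
$\bd$-variant $K\ne I$ has $K\models_I\theta(F)\land A$.\qed
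\end{proof}

\section{Relating Strong Negation to Functions in Arbitrary Formulas}
\label{sec:main}

\subsection{Representing Strong Negation by a Single Function}

The direct substitution fails for an atom such as $p(f)$ for the following
reason. A variant may move $f$ to an element outside $p^I$ and change the value
of $b$ at that element to $\true$. No variant of $p$ can imitate this, because
extents only shrink. The change is also hard to forbid: an equality that is
false in $I$ is false under $\models_I$ in every variant, so it reveals nothing
about the variant.

We therefore use equalities that are always \emph{true} in $I$. If $b^I$ has at
most three values, then iterating $b^I$ soon leads to a cycle of length at most
three. A variant of $b$ need not have few values, so it can have longer cycles,
and these equalities detect them. We let the cycles carry the extents of $p$
and $\sneg p$.

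Suppose first that $n\ge1$. We use three \emph{colors}: $1$ for $p$, $2$ for
$\sneg p$, and $0$ for neither. Assign distinct primes to the ordered pairs of
distinct colors:
\[
 \ell_{01}=5,\quad \ell_{02}=19,\qquad
 \ell_{10}=7,\quad \ell_{12}=17,\qquad
 \ell_{20}=11,\quad \ell_{21}=13.
\]
Let $d(z)$ abbreviate the term $b(z,\true,\dots,\true)$, and let $d^k$ be its
$k$-fold iterate. For $k\in\{2,3\}$, colors $i\ne j$, and an $n$-tuple $\bt$ of
terms, put
\begin{align*}
 E^{ij}_k(\bt) &:=\ \big(d^{\,k}(b(\bt))=d^{\,k+6\ell_{ij}}(b(\bt))\big),\\
 C_i(\bt) &:=\ \bigvee_{j\ne i}\Big(E^{ij}_2(\bt)\lor
      \big(E^{ji}_3(\bt)\land(E^{ji}_2(\bt)\rar\Fix_b)\big)\Big).
\end{align*}
The modular translation $\tau$ is given by
\begin{align*}
 \tau(p(\bt)) &:=\ C_1(\bt)\land(\Fix_b\rar b(\bt)=\true),\\
 \tau(\sneg p(\bt)) &:=\ C_2(\bt)\land(\Fix_b\rar b(\bt)=\false),
\end{align*}
and it leaves all other atomic formulas unchanged. Let $\Ax_b$ be the
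conjunction of
\begin{gather}
 \forall\bx\,\big(C_1(\bx)\land b(\bx)\ne\true\rar\Fix_b\big),\label{eq:a1}\\
 \forall\bx\,\big(C_2(\bx)\land b(\bx)\ne\false\rar\Fix_b\big),\label{eq:a2}\\
 \begin{split}
 \Big(&\forall\bx\big(\neg\neg(b(\bx)=\true)\rar C_1(\bx)\big)\\
  &\land\forall\bx\big(\neg\neg(b(\bx)=\false)\rar C_2(\bx)\big)\Big)\rar\Fix_b .
 \end{split}\label{eq:a3}
\end{gather}
In a variant that changes $b$, an implication $G\rar\Fix_b$ acts as the
classical negation of $G$. This is a form of the saturation technique of Eiter
and Gottlob \cite{eg95}.

If $n=0$, we let $\tau(F)$ be $F_b$, and we let $\Ax_b$ be
$b\ne\true\land b\ne\false\rar\Fix_b$.

Finally, we weaken $\BC_b$ to the three-value constraint $\TC_b$:
\[
 \true\ne\false\ \land\
 \neg\neg\exists y\forall\bx\,(b(\bx)=\true\lor b(\bx)=\false\lor b(\bx)=y).
\]
Together with \eqref{eq:pb}, it implies that $p$ and $\sneg p$ are disjoint, but
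it does not imply completeness.

\begin{theorem}\label{thm:main}
Let $F$ be any sentence and $\bc$ any list of predicate and function
constants.
\begin{enumerate}
\item[(a)] Let $I$ satisfy \eqref{eq:pb} and $\TC_b$. If $n=0$, or if the
 universe of $I$ has at least $88$ elements, then $I$ satisfies
 \[
   \sm[F;\,p,\sneg p,\bc]\lrar\sm[\tau(F)\land\Ax_b;\,b,\bc].
 \]
\item[(b)] From $F$ and $\bc$ one can compute a sentence $F^\dagger$, containing
 only $b$, $\true$, $\false$, members of $\bc$ and constants of $F_b$, such that
 \eqref{eq:pb} and $\TC_b$ entail
 \[
   \sm[F;\,p,\sneg p,\bc]\lrar\sm[F^\dagger;\,b,\bc]
 \]
 with no restriction on the universe. For a fixed finite signature, the length
 of $F^\dagger$ is linear in that of $F$.
\end{enumerate}
\end{theorem}

Since $\BC_b$ implies $\TC_b$, part (b) applies to all sentences under exactly
the premises of \cite[Theorem~3]{bl13}. In that case $b$ is Boolean in $I$.

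\subsection{Correctness of the Representation}

Let $n\ge1$. For a function $\beta:U^n\to U$, put
$\delta(z)=\beta(z,\true,\dots,\true)$, and let $e^{ij}_k(w)$ be the condition
$\delta^k(w)=\delta^{k+6\ell_{ij}}(w)$. We say that $w\in U$ \emph{has color
$i$} if, for some $j\ne i$,
\[
  e^{ij}_2(w)\text{ holds},\qquad\text{or}\qquad
  e^{ji}_3(w)\text{ holds and }e^{ji}_2(w)\text{ fails}.
\]
In general an element may have several colors or none. Let $S_i(\beta)$ be the
set of tuples $\bxi\in U^n$ such that $\beta(\bxi)$ has color $i$.

The next lemma shows that these sets can be prescribed freely. The difficulty
is that the elements on the cycles are themselves arguments of $\beta$, and so
they too must receive the prescribed colors.

\begin{lemma}\label{lem:code}
Let $|U|\ge88$. For every map $\gamma:U^n\to\{0,1,2\}$ there is a function
$\beta:U^n\to U$ with more than three values such that
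$S_h(\beta)=\gamma^{-1}(h)$ for $h=0,1,2$.
\end{lemma}

\begin{proof}
Since $88>3\cdot29$, there is a color $i$ such that
$L=\{z:\gamma(z,\true,\dots,\true)=i\}$ has at least $30$ elements. The two
primes $\ell_{ij}$ with $j\ne i$ add up to $24$. So we can choose disjoint
subsets $L_j\subseteq L$ of size $\ell_{ij}+3$, one for each $j\ne i$.

Fix $j\ne i$, write $\ell=\ell_{ij}$, and list $L_j$ as $a_0,\dots,a_{\ell+2}$.
Define $\beta$ on the tuples $(a_r,\true,\dots,\true)$ so that $\delta$ acts by
\[
  a_0\mapsto a_1\mapsto a_2\mapsto a_3\mapsto\cdots\mapsto a_{\ell+2}\mapsto a_3 .
\]
This is a path of three steps into a cycle of length $\ell$. Put $w_j=a_0$.
After doing this for both values of $j$, let $w_i$ be an element of one of the
two cycles. On every remaining tuple $\bxi$, put $\beta(\bxi)=w_{\gamma(\bxi)}$.
The cycles give $\beta$ more than three values.

For $a_r\in L_j$, the condition $e^{gh}_k(a_r)$ holds iff $r+k\ge3$ and
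$\ell_{ij}$ divides $6\ell_{gh}$. The six primes are distinct and greater
than $3$, so the divisibility means that $(g,h)=(i,j)$. If $r\ge1$, then
$e_2^{gh}(a_r)$ and $e_3^{gh}(a_r)$ both hold exactly for $(g,h)=(i,j)$, so $a_r$
has color $i$ and no other. If $r=0$, then every $e_2^{gh}(a_0)$ fails and only
$e_3^{ij}(a_0)$ holds, so $a_0$ has color $j$ and no other.

Hence each $w_h$ has the single color $h$, which settles the remaining tuples.
A tuple $(z,\true,\dots,\true)$ with $z\in L_j$ is mapped to some $a_r$ with
$r\ge1$. This value has the single color $i$, as required, because $z\in L$.\qed
\end{proof}

\begin{lemma}\label{lem:read}
Let $I\models\TC_b$, and let $K$ be a $(b,\bc)$-variant of $I$. If $b^K=b^I$,
then $K\models_I C_i(\bt)$; in particular $I\models C_i(\bt)$. If $b^K\ne b^I$,
then $K\models_I C_i(\bt)$ iff $\bt^K\in S_i(b^K)$.
\end{lemma}

\begin{proof}
The range of $b^I$ has at most three elements and is closed under $d^I$. From
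any element of this range, two steps of $d^I$ therefore lead to a cycle of
length $1$, $2$ or $3$. These lengths divide $6$. So every $E^{ij}_k(\bt)$ is
true in $I$, and it is true in $K$ if $b^K=b^I$, whatever the value of $\bt$ may
be. This proves the first claim.

It also shows that $K\models_I E^{ij}_k(\bt)$ iff $K\models E^{ij}_k(\bt)$. If
$b^K\ne b^I$, then \eqref{eq:fix} gives
\begin{equation}\label{eq:neg}
  K\models_I G\rar\Fix_b\quad\text{iff}\quad K\not\models_I G
\end{equation}
for every $G$. Thus $K\models_I C_i(\bt)$ says exactly that $b^K(\bt^K)$ has
color $i$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
(a) We apply Lemma~\ref{lem:transfer} to $\tau$ and $\Ax_b$. The sentence
$\Ax_b$ is true in $I$, because $\Fix_b$ is.

Let $n\ge1$, and let $K$ be a $(b,\bc)$-variant of $I$. If $b^K=b^I$, then
$K\models_I\Ax_b$. If $b^K\ne b^I$, write $S_i=S_i(b^K)$. By
Lemma~\ref{lem:read}, \eqref{eq:neg} and \eqref{eq:pb}, the sentences
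\eqref{eq:a1}, \eqref{eq:a2} and \eqref{eq:a3} express in $K$, respectively, that
\begin{equation}\label{eq:proper}
 S_1\subseteq p^I,\qquad S_2\subseteq(\sneg p)^I,\qquad
 \text{not both }p^I\subseteq S_1\text{ and }(\sneg p)^I\subseteq S_2 .
\end{equation}
For $K\models_I\Ax_b$, let $\pi(K)$ be the $(p,\sneg p,\bc)$-variant $H$ with
$\bc^H=\bc^K$ and
\[
 \big(p^H,(\sneg p)^H\big)=
 \begin{cases}
   \big(p^I,(\sneg p)^I\big)&\text{if }b^K=b^I,\\
   (S_1,S_2)&\text{otherwise.}
 \end{cases}
\]
By \eqref{eq:proper}, $H$ is indeed a variant, and $H=I$ iff $K=I$.

To see that $\pi$ is onto, take a $(p,\sneg p,\bc)$-variant $H$ and put
$\bc^K=\bc^H$. If $H$ agrees with $I$ on $p$ and $\sneg p$, put $b^K=b^I$.
Otherwise let $\gamma$ be $1$ on $p^H$, $2$ on $(\sneg p)^H$, and $0$ elsewhere.
This is well defined because $p^I$ and $(\sneg p)^I$ are disjoint. Let $b^K$ be
the function given by Lemma~\ref{lem:code}. It has more than three values, so it
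differs from $b^I$, and it satisfies \eqref{eq:proper}. In both cases
$K\models_I\Ax_b$ and $\pi(K)=H$.

It remains to check (ii). Let $H=\pi(K)$. On the signature of $F$, the
interpretations $H$ and $K$ differ at most on $p$ and $\sneg p$. So only atoms
with these predicates need attention, and their arguments satisfy
$\bt^H=\bt^K$. If $b^K=b^I$, then Lemma~\ref{lem:read} and \eqref{eq:fix} show
that $K\models_I\tau(p(\bt))$ iff $K\models_I b(\bt)=\true$. This means that
$\bt^K\in p^I=p^H$ and $\bt^I\in p^I$. If $b^K\ne b^I$, then the first conjunct of
$\tau(p(\bt))$ holds iff $\bt^K\in S_1=p^H$. The second conjunct holds iff it is
true in $I$, that is, iff $\bt^I\in p^I$. In both cases we obtain the condition
$H\models_I p(\bt)$. The argument for $\sneg p(\bt)$ is the same.

Now let $n=0$. Let $\pi(K)$ agree with $K$ on $\bc$. On $p$ and $\sneg p$, let it
agree with $I$ if $b^K=b^I$, and let it make both false otherwise. If both are
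false in $I$, then $\Ax_b$ says that $b^K=b^I$. If one of them is true in $I$,
then $\Ax_b$ imposes nothing, and both cases occur because $|U|\ge2$. So $\pi$ is
onto and satisfies (i). Moreover, $K\models_I b=\true$ iff $b^K=b^I=\true$, iff
$\pi(K)\models_I p$. The same holds for $\false$ and $\sneg p$, which gives (ii).

(b) Consider the finite signature allowed for $F^\dagger$. Up to isomorphism it
has finitely many interpretations with fewer than $88$ elements, and each is
characterized by a first-order sentence. For each of them, define $p$ and
$\sneg p$ by \eqref{eq:pb}, and decide by exhaustive search whether
$\sm[F;p,\sneg p,\bc]$ holds. Let $\Phi$ be the disjunction of the sentences
characterizing those in which it does. Let $\Lambda$ be a sentence of pure
equality stating that there are at least $88$ elements. Define $F^\dagger$ as
\[
 \big(\Lambda\rar\tau(F)\land\Ax_b\big)\ \land\
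 \Big(\neg\Lambda\rar\neg\neg\Phi\land\Fix_b\land
      \bigwedge_{c\in\bc}\Fix_c\Big).
\]
If $I\models\Lambda$, then $K\models_I F^\dagger$ iff
$K\models_I\tau(F)\land\Ax_b$, and (a) applies. Otherwise, by \eqref{eq:fix},
$K\models_I F^\dagger$ iff $I\models\Phi$ and $K=I$. Then $I$ is a stable model
of $F^\dagger$ iff $I\models\Phi$, as required.

The translation $\tau$ lengthens each atom by at most a constant factor. The
length of the rest of $F^\dagger$ is bounded in terms of the signature.\qed
\end{proof}

To obtain a bijection between stable models we name the third value by a new
non-intensional constant $\none$. Let $\TC'_b$ be
\[
 \neg\neg\forall\bx\,(b(\bx)=\true\lor b(\bx)=\false\lor b(\bx)=\none).
\]
Fix a universe, and distinct values in it for the new object constants. Given a
coherent interpretation $I$ of the signature of $F$, form $I_b$ by replacing $p$
and $\sneg p$ with the function that is $\true$ on $p^I$, $\false$ on
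$(\sneg p)^I$, and $\none$ elsewhere.

\begin{corollary}
For any sentence $F$, among coherent interpretations with this universe and
these values, $I\mapsto I_b$ is a bijection
\begin{enumerate}
\item[(I)] from the models of $\sm[F;p,\sneg p,\bc]$ onto the models of
 $\sm[F^\dagger\land\TC'_b;b,\bc]$;
\item[(II)] from the models of $\sm[F;p,\sneg p,\bc]$ that are complete on $p$
 onto the models of $\sm[F^\dagger\land\BC_b;b,\bc]$. Here $\none$ is omitted,
 and two elements suffice.
\end{enumerate}
\end{corollary}

\begin{proof}
The map is a bijection from the coherent interpretations onto the coherent
models of $\TC'_b$, and from those complete on $p$ onto the coherent models of
$\BC_b$. Both constraints are conjunctions of negations, so adding one only
removes the stable models that violate it. Apply Theorem~\ref{thm:main}(b) to
the common expansion of $I$ and $I_b$.\qed
\end{proof}

\subsection{The Scope of the Direct Substitution}

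For many non-plain sentences the simpler translation $F_b$ is enough. An
occurrence of a subformula is \emph{positive} if it lies in the antecedents of
an even number of implications, and \emph{negative} otherwise.

\begin{proposition}\label{prop:heads}
Let $I$ satisfy \eqref{eq:pb} and $\BC_b$ and have at least three elements. For
every sentence $F$, if $I\models\sm[F_b;b,\bc]$ then
$I\models\sm[F;p,\sneg p,\bc]$. The converse holds if $\bt$ contains no member of
$\bc$ whenever $p(\bt)$ or $\sneg p(\bt)$ occurs positively in $F$ outside the
scope of $\neg$.
\end{proposition}

\begin{proof}
For every $G$ we have $I\models G$ iff $I\models G_b$. Suppose that $H\ne I$ is a
$(p,\sneg p,\bc)$-variant with $H\models_I F$. Let $\bc^K=\bc^H$, and let $b^K$ be
$\true$ on $p^H$, $\false$ on $(\sneg p)^H$, and a third element elsewhere. Then
$K\ne I$, and by induction $H\models_I G$ iff $K\models_I G_b$. This proves the
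first claim.

Conversely, suppose that $K\ne I$ is a $(b,\bc)$-variant with $K\models_I F_b$.
Let $\bc^H=\bc^K$, and obtain $p^H$ and $(\sneg p)^H$ from $p^I$ and $(\sneg p)^I$
by deleting the tuples on which $b^K$ differs from $b^I$. By completeness,
$H\ne I$. For each atomic $B$, $H\models_I B$ implies $K\models_I B_b$. The two
are equivalent unless $B$ is $p(\bt)$ or $\sneg p(\bt)$ with a member of $\bc$ in
$\bt$. They are also equivalent for every formula of the form $\neg G$.

Regard the maximal negated subformulas of $F$ as atoms. The value of $F$ under
$\models_I$ is monotone in the values of the positive occurrences of atoms, and
antitone in those of the negative ones. In passing from $K$ and $F_b$ to $H$ and
$F$, the former are unchanged, the latter can only decrease, and the classical
conditions on implications stay the same. Hence $H\models_I F$.\qed
\end{proof}

For a logic program this condition restricts only the occurrences of $p$ and
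$\sneg p$ in heads. One might hope to cover these by adding an axiom about $b$
to $F_b$. This is impossible, however large the universe is.

\begin{proposition}\label{prop:noaxiom}
Let $n=1$, and let $f$ be an object constant. On every universe with at least
two elements there is a model $I$ of \eqref{eq:pb} and $\BC_b$ for which no
sentence $A$ of the signature $\{b,\true,\false\}$ satisfies
\[
  I\models\sm[F;\,p,\sneg p,f]\lrar\sm[F_b\land A;\,b,f]
  \qquad\text{for all sentences }F.
\]
\end{proposition}

\begin{proof}
Let $b^I(\true)=\false$, and let $b^I(z)=\true$ for $z\ne\true$. Define $p$ and
$\sneg p$ by \eqref{eq:pb}. Let $f^I=\false$, and let $r$ be a non-intensional
unary predicate with $r^I=\{\true,\false\}$. Suppose that $A$ exists.

Since $I$ is a stable model of $\Fix_p\land\Fix_{\sneg p}\land\Fix_f$, we have
$I\models A$. Since $I$ is a non-stable model of $\Fix_p\land\Fix_f$, there is a
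$(b,f)$-variant $K\ne I$ with $K\models_I(\Fix_p)_b\land\Fix_f\land A$. It differs
from $I$ only in the value $v=b^K(\true)$, and $v\ne\false$.

Let $K'$ be the variant in which $b$ is constantly $\true$ and $f$ is $\true$.
We claim that $K'\models_I A$. If $v=\true$, then $K$ and $K'$ agree on the
signature of $A$. If $v\ne\true$, then induction on a term $t$ of that signature
shows that the triple $(t^I,t^K,t^{K'})$ is either of the form $(z,z,z)$ or equal
to $(\false,v,\true)$. Indeed, $b$ sends $(\true,\true,\true)$ to
$(\false,v,\true)$, and it sends each of the other triples to
$(\true,\true,\true)$. Neither $v$ nor $\true$ equals $\false$, so each of
$K\models_I s=t$ and $K'\models_I s=t$ holds iff $s$ and $t$ have the same triple.
The claim follows by induction on formulas.

Now let $F$ be
\[
  \Fix_p\land p(f)\land r(f)\land(\Fix_f\rar\Fix_{\sneg p}).
\]
It is true in $I$. If $H\models_I F$, then $p^H=p^I$ and
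$f^H\in p^I\cap r^I=\{\false\}$. So $f^H=f^I$, and the last conjunct gives $H=I$.
Thus $I$ is a stable model of $F$. But $K'\ne I$ and $K'\models_I F_b\land A$,
which is a contradiction.\qed
\end{proof}

\section{Representing Nested Functions Using Strong Negation}\label{sec:elim}

We now eliminate all function constants in $\bc$ at once. For each such $f$, of
arity $n$, take new predicate constants $q_f$ and $\sneg q_f$ of arity $n+1$. As
in \cite[Theorem~6]{bl13}, they are linked to $f$ by
\begin{equation}\label{eq:fq}
 \forall\bx y\big((q_f(\bx,y)\lrar f(\bx)=y)\land
                  (\sneg q_f(\bx,y)\lrar f(\bx)\ne y)\big).
\end{equation}
Let $\bd$ consist of these new constants and the predicate constants in $\bc$.

When a variant changes the value of $f(\bx)$, the loss of an atom $q_f(\bx,y)$
can record that the value has changed, but not what it has become. Plain
formulas do not depend on the new value, whereas other formulas do. We record
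it as the one atom $\sneg q_f(\bx,z)$ that is lost. Let $\UE^+$ be the
conjunction, over all functions $f$ in $\bc$, of
\begin{gather}
 \neg\neg\forall\bx\exists y\,q_f(\bx,y),\label{eq:u1}\\
 \forall\bx yz\,\big(y\ne z\land q_f(\bx,y)\rar\sneg q_f(\bx,z)\big),
   \label{eq:u2}\\
 \forall\bx y\,\big(\forall z\,(z\ne y\rar\sneg q_f(\bx,z))\rar q_f(\bx,y)\big),
   \label{eq:u3}\\
 \forall\bx yz\,\big(y\ne z\land\neg q_f(\bx,y)\land\neg q_f(\bx,z)\rar
     \sneg q_f(\bx,y)\lor\sneg q_f(\bx,z)\big).\label{eq:u4}
\end{gather}
The first two are the axioms $\UE$ of \cite{bl13}.

Let $B$ be an atomic formula. Repeatedly choose an innermost occurrence of a
term $g_i(\bs_i)$ with $g_i$ in $\bc$, and replace it by a fresh variable $y_i$.
After $k$ steps we reach an atomic formula $B^\circ$ without intensional
functions. The tuple $\bs_i$ contains no intensional function and none of
$y_i,\dots,y_k$. Define the modular translation $\rho$ by $\rho(B)=B$ if $k=0$,
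and otherwise by
\begin{equation}\label{eq:rho}
 \rho(B):=\ \forall y_1\dots y_k\Big(\bigwedge_{i=1}^k\{q_{g_i}(\bs_i,y_i)\}\rar
      B^\circ\lor\bigvee_{i=1}^k\sneg q_{g_i}(\bs_i,y_i)\Big).
\end{equation}
Its length is linear in that of $B$. Guarding a disjunction by choice formulas
for the complementary literals is a device from the translation of causal
theories into logic programs \cite{fllly12}. Function constants are eliminated
from causal theories in \cite{ly11}.

\begin{example}
With $\mathit{On}(x,t,l)$ for $q_{\mathit{Loc}}(x,t,l)$, formula
\eqref{eq:clear} becomes
\[
 \forall l\,\big(\{\mathit{On}(x,t,l)\}\rar
    \sneg\mathit{Clear}(l,t)\lor\sneg\mathit{On}(x,t,l)\big).
\]
\end{example}

\begin{theorem}\label{thm:elim}
For every sentence $F$ and every list $\bc$, the formulas \eqref{eq:fq} for the
functions $f$ in $\bc$ entail
\[
  \sm[F;\,\bc]\lrar\sm[\rho(F)\land\UE^+;\,\bd].
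\]
\end{theorem}

\begin{proof}
Let $I$ satisfy the formulas \eqref{eq:fq}. Then $I\models\UE^+$. Let $K$ be a
$\bd$-variant of $I$. Fix $f$ and $\bxi$, put $a=f^I(\bxi)$, and let
\[
  M=\{z\in U\setminus\{a\}:(\bxi,z)\notin(\sneg q_f)^K\}.
\]
The only tuple beginning with $\bxi$ that can belong to $q_f^K$ is $(\bxi,a)$.
Under $\models_I$, axiom \eqref{eq:u1} always holds. At $\bxi$, axiom
\eqref{eq:u2} says that $(\bxi,a)\in q_f^K$ implies $M=\emptyset$. Axiom
\eqref{eq:u3} says the converse, since for $y\ne a$ its antecedent is false in
$I$. Axiom \eqref{eq:u4} says that $|M|\le1$.

For $K\models_I\UE^+$ we define a $\bc$-variant $H=\pi(K)$. It agrees with $K$ on
the predicates in $\bc$. The value $f^H(\bxi)$ is $a$ if $M$ is empty, and is the
element of $M$ otherwise. By the previous paragraph, $\pi$ is a bijection onto
the $\bc$-variants of $I$, with inverse given by
\begin{align*}
 (\bxi,\eta)\in q_f^K &\quad\text{iff}\quad
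     f^I(\bxi)=\eta\text{ and }f^H(\bxi)=\eta,\\
 (\bxi,\eta)\in(\sneg q_f)^K &\quad\text{iff}\quad
     f^I(\bxi)\ne\eta\text{ and }f^H(\bxi)\ne\eta .
\end{align*}
As $\pi(I)=I$, condition (i) of Lemma~\ref{lem:transfer} holds. Furthermore,
\begin{equation}\label{eq:value}
 f^H(\bxi)=\eta\quad\text{iff}\quad
 K\models_I\{q_f(\bxi,\eta)\}\ \text{ and }\ K\not\models_I\sneg q_f(\bxi,\eta).
\end{equation}
Indeed, if $\eta=a$, then the second condition on the right is automatic and the
first says that $f^H(\bxi)=a$. If $\eta\ne a$, then the first is automatic and the
second says that $f^H(\bxi)=\eta$.

We check (ii) for an atomic formula $B$. The case $k=0$ is clear. For $k\ge1$,
the condition $K\models_I\rho(B)$ has two parts. The first is that the
implication in \eqref{eq:rho} is true in $I$ for all values of $y_1,\dots,y_k$.
By \eqref{eq:fq}, this says that $I\models B^\circ$ whenever $y_i=g_i^I(\bs_i)$ for
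all $i$. These equations determine $y_1,\dots,y_k$ in turn, so the first part is
equivalent to $I\models B$.

By \eqref{eq:value}, the second part says that $K\models_I B^\circ$ whenever
$y_i=g_i^H(\bs_i)$ for all $i$. Under a given assignment, the terms in $\bs_i$
and in $B^\circ$ have the same values in $I$, $H$ and $K$. Since extents only
shrink, $K\models_I B^\circ$ iff $H\models B^\circ$. So the second part is
equivalent to $H\models B$.

The two parts together say that $H\models_I B$, and Lemma~\ref{lem:transfer}
applies.\qed
\end{proof}

\begin{corollary}
For every sentence $F$, replacing each function in $\bc$ by its graph and the
complement of its graph is a bijection from the coherent models of $\sm[F;\bc]$
onto the coherent models of $\sm[\rho(F)\land\UE^+;\bd]$.
\end{corollary}

\begin{proof}
In a coherent model of \eqref{eq:u1} and \eqref{eq:u2}, $q_f$ is the graph of a
total function and $\sneg q_f$ is its complement. So the replacement is a
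bijection from the coherent interpretations onto the coherent models of
$\UE^+$. Now apply Theorem~\ref{thm:elim}.\qed
\end{proof}

The sentence $\rho(F)\land\UE^+$ has no intensional functions, and the direct
substitution keeps it plain. So \cite[Theorem~3]{bl13} can be applied to each
pair $q_f,\sneg q_f$ in turn. This turns any sentence into a plain one whose
intensional functions are all Boolean, at the cost of one more argument for
each function.

\section{Strong Negation and the Asymmetric View}\label{sec:lower}

In the terminology of Lifschitz adopted in \cite{bl13},
Theorem~\ref{thm:elim} takes the \emph{symmetric} view of the graph of a
function, since it uses both $q_f$ and $\sneg q_f$. For plain formulas the
\emph{asymmetric} view, which uses $q_f$ alone, serves equally well
\cite{bl12}. We show that in general it does not.

Let $b$ be unary, and let $F_0$ be
\[
 \Fix_b\ \lor\ \forall x\exists y\Big(x\ne y\land b(x)=b(y)\land
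   \forall z\big(z\ne x\land z\ne y\land b(z)=b(x)\rar\Fix_b\big)\Big).
\]
For $m\ge3$, let $I_m$ have the universe $\{1,\dots,m\}$, with $\true=1$,
$\false=2$, and $b$ constantly $\true$. Each $I_m$ satisfies $\BC_b$.

\begin{theorem}\label{thm:lower}
Let $G$ be a $b$-plain sentence whose signature consists of $b$, $\true$,
$\false$, a binary predicate $q$, and finitely many predicates of arity at most
one. Let $\bd$ be any list of these constants that omits $\true$ and $\false$.
Then the following conditions are not equivalent for all $m\ge3$:
\begin{enumerate}
\item[(a)] $I_m\models\sm[F_0;b]$;
\item[(b)] some expansion of $I_m$ in which $q$ is the graph of $b$ satisfies
 $\sm[G;\bd]$.
\end{enumerate}
\end{theorem}

\begin{proof}
The sentence $F_0$ and all equalities $b(x)=b(y)$ are true in $I_m$. By
\eqref{eq:fix} and \eqref{eq:neg}, a $b$-variant $K\ne I_m$ therefore has
$K\models_{I_m}F_0$ iff every value of $b^K$ is taken exactly twice. Such a
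function exists iff $m$ is even, and it is not constant because $m\ge3$. So (a)
holds iff $m$ is odd.

We show that (b) is expressible in monadic second-order logic. Let $J$ be an
expansion of $I_m$ in which $q$ is the graph of $b$. For a $\bd$-variant $K$ of
$J$, put
\[
  X=\{z:b^K(z)=\true\},\qquad Y=\{z:(z,\true)\in q^K\}.
\]
Since $G$ is $b$-plain, its atomic formulas that contain $b$ or $q$ have the
form $b(s)=t$ or $q(s,t)$, where each of $s,t$ is a variable, $\true$ or
$\false$. For these,
\begin{align*}
 K\models_J b(s)=t &\quad\text{iff}\quad s\in X\text{ and }t=\true,\\
 K\models_J q(s,t) &\quad\text{iff}\quad s\in Y\text{ and }t=\true.
\end{align*}
In $J$ itself both are equivalent to $t=\true$. Hence $J\models G$ and
$K\models_J G$ are first-order conditions, independent of $m$, on $\true$,
$\false$, $X$, $Y$, and the extents in $J$ and $K$ of the predicates of arity at
most one.

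As $K$ varies, $X$ ranges over all subsets of the universe if $b\in\bd$, and it is
the whole universe otherwise. The same holds, independently, for $Y$ and $q$.
Moreover, $K=J$ iff $X$ and $Y$ are the whole universe and the other extents are
unchanged. So the quantifiers over $J$ and $K$ in (b) can be replaced by
quantifiers over sets. Replace $\true$ and $\false$ by existentially quantified
variables with distinct values. We obtain a monadic second-order sentence of
pure equality that holds in a set of size $m\ge3$ iff (b) holds.

Every such sentence has the same truth value in all sufficiently large finite
sets \cite[Chapter~7]{lib04}. So (b) cannot hold exactly for the odd $m$.\qed
\end{proof}

The theorem places no condition on how $G$ is obtained from $F_0$, and it has
three consequences. First, in Theorem~\ref{thm:elim} the predicate $\sneg q_f$
cannot be omitted or replaced by unary predicates, even when $f$ is unary and
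Boolean. Second, the converse of Theorem~\ref{thm:main} fails. The translation of
a Boolean function into a pair $p,\sneg p$ of the \emph{same} arity
\cite[Theorem~4]{bl13} has no extension to all sentences. Third, no $b$-plain
sentence of the signature $\{b,\true,\false\}$ has the same stable models as
$F_0$. Thus the non-existence of signature-preserving translations into plain
formulas \cite{bl19} holds without the assumption of modularity.

\section{Conclusion}

The functional view of strong negation depends neither on plainness nor, once a
third value is admitted, on completeness. A predicate and its strong negation
can be represented by one total function of the same arity in any sentence.
Conversely, the intensional functions of any sentence can be represented by
predicates with strong negation and one more argument. Already for unary
Boolean functions, neither the extra argument nor the strongly negated
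predicate can be dropped.

Theorem~\ref{thm:main} uses the fact that, in the unsorted semantics of
\cite{bl12,bl13}, a variant of a Boolean function may take values other than
$\true$ and $\false$. We make no claim for a many-sorted version in which $b$ has
a two-element value sort. We have not tried to optimize the bound $88$, and the
enumeration of smaller universes is of no practical use. Whether a modular
translation without auxiliary symbols exists for those universes remains open.

\end{document}
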